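# Optimal error probabilities for large scale correlation detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how reliably correlation can be detected among $p$ Gaussian variables, with unknown means and variances, from a fixed number $n$ of samples. The alternative is any correlation matrix whose off-diagonal entries have root mean square at least $\rho$. For every $n\ge3$, both error probabilities can be made to vanish as $p\to\infty$ if and only if $p\rho^2\to\infty$. For $n\ge10$ and $\rho$ bounded away from one, the smallest worst-case Type II error probability at level $\alpha$ has order $\min\{1,\log(1/\alpha)/(p\rho^2)\}^{(n-1)/4}$. Its exact constant is found when both errors vanish and the correlations stay away from $\pm1$. One test, computed from two sums over the sample correlations, attains these results without knowledge of $\rho$.**

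## I. Introduction

Gene expression studies and sensor networks often record thousands of variables on a few occasions only. A first question about such data is whether the variables are correlated at all. Bassi and Hero [1] posed it for fixed $n$ and $p\to\infty$, using the U-scores of [2] to turn it into a test of uniformity on a sphere. Their main result [1, Prop. 5] gives error bounds for a test based on the average squared distance between U-scores. As they note, that test loses power when positive and negative correlations cancel. Moreover, its stated Type I bound does not hold (see Section IV).

Most optimality results for this problem require $n\to\infty$. In [3] the Frobenius separation rate $\sqrt{p/n}$ is obtained for testing that a covariance matrix is the identity. For unknown variances and bounded $p/n$, [4] finds the worst-case power of the sum of squared sample correlations proposed in [5]. In [6] a local power envelope is derived when $p/n$ converges. The closest work that permits fixed $n$ is [7], which assumes known variances and positive correlations on a structured subset of the variables. These results do not give the optimal error probabilities at fixed $n$ against arbitrary correlation.

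Here we show that, for fixed $n\ge10$, the minimax Type II error probability at level $\alpha$ is asymptotically equal to

$$\beta^*=\frac1{\Gamma\left(\frac{n+1}2\right)}\left(\frac{n+1}{n-2}\cdot\frac{(1-\rho)^2\log(1/\alpha)}{p\rho^2}\right)^{(n-1)/4}.\tag{1}$$

Proposition 6 gives the precise statement, with its finite-$p$ counterpart and the detection boundary for all $n\ge3$. The test uses two classical directional statistics, due to Bingham [8] and to Giné [9], [10]. The contribution is their analysis when the points are arbitrarily dependent. The key observation is that Giné's statistic controls a family of statistics that are, conditionally, exact Gaussian quadratic forms.

Section II introduces the statistics. Section III-A analyzes the test, and Section III-B proves the converse. Section IV compares the results with [1]. The Appendix contains the supporting lemmas.

## II. The geometry of the U-scores

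### A. Representation of the data

The data are $n\ge3$ independent drawings from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^p$, $p\ge2$, with $\Sigma_{ii}>0$. The correlation matrix $R$ may be singular. Write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Define

$$\rho(R)^2=\frac1{p(p-1)}\sum_{i\ne j}R_{ij}^2,\qquad\text{so that}\qquad\|R\|\ge p\,\rho(R).\tag{2}$$

Let $m=n-1$, and let $H$ be an $m\times n$ matrix with orthonormal rows orthogonal to $\mathbf 1$. If $x^{(i)}$ is the $i$-th column of the data, put

$$X_i=Hx^{(i)}/\sqrt{\Sigma_{ii}},\qquad U_i=X_i/\|X_i\|.$$

The matrix $X=(X_1,\dots,X_p)$ has $m$ independent $\mathcal N(0,R)$ rows. The U-scores $U_i$ are observable, and $r_{ij}=U_i^TU_j$ are the sample correlations. When $R=I$, the U-scores are independent and uniform on the unit sphere of $\mathbb R^m$.

For a $k\times k$ matrix $M$, let $M^\circ=M-k^{-1}({\rm tr}\,M)I$. Put $q(x)=(xx^T)^\circ$ and $f(x)=q(x)/\|x\|^2$. The two statistics are

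$$S=\sum_if(U_i),\qquad G^2=\sum_{i,j}\Big(c_m-\sqrt{1-r_{ij}^2}\Big),$$

where $c_m$ is the mean of $(1-r_{12}^2)^{1/2}$ when $R=I$. Up to normalization, $\|S\|^2=\sum_{i,j}(r_{ij}^2-1/m)$ is the statistic of [8] and [5], and $G^2$ is that of [9], [10].

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n$.

### B. Statistical properties

Three standard facts will be used. First, if $U$ is uniform on the sphere, then $\mathbb Ef(U)=0$. For symmetric traceless $\Theta$ and $x\in\mathbb R^m$,

$$\mathbb E\langle\Theta,f(U)\rangle^2=\frac{2\|\Theta\|^2}{m(m+2)},\qquad\|q(x)\|^2=\frac{m-1}m\|x\|^4.\tag{3}$$

Second, let $N\sim\mathcal N(0,I_m)$ and let $\xi$ be an independent uniform sign. Relative to the uniform law, the direction of $\xi\theta+N$ has density

$$\pi_\theta(u)=e^{-\|\theta\|^2/2}\,\mathbb E\cosh(\|N\|\theta^Tu)=1+\frac m2\langle q(\theta),f(u)\rangle+O(\|\theta\|^4),\tag{4}$$

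where the expansion holds uniformly in $u$ as $\theta\to0$.

Third, let $N_i$ be jointly Gaussian standard vectors with ${\rm cov}(N_i,N_j)=\varrho_{ij}I$. For square integrable real functions $\phi_i$, put $\ell_i=\mathbb E[N\phi_i(N)]$. By Mehler's formula [11], the inner product of the Hermite components of degree $k$ enters the covariance with the factor $\varrho_{ij}^k$. Hence

$${\rm var}\sum_i\phi_i(N_i)\le\|\varrho\|_{\rm op}\sum_i\|\ell_i\|^2+\sum_{i,j}\varrho_{ij}^2\|\phi_i\|_{L^2}\|\phi_j\|_{L^2}.\tag{5}$$

For $m\ge9$, split $x\in\mathbb R^m$ into its first $a=m-5$ coordinates $x'$ and its last five coordinates $x''$. For an orthogonal matrix $O$, define the $a\times a$ matrix

$$M_O=\sum_i\frac{q((OU_i)')}{\|(OU_i)''\|^2}.$$

Five is the smallest number of coordinates in the denominator that makes the summands square integrable.

**Proposition 1.** *There is a Hilbert space valued map $\Phi$ on the sphere, with mean zero, such that $\langle\Phi(u),\Phi(v)\rangle=c_m-\sqrt{1-(u^Tv)^2}$. Thus $G=\|\sum_i\Phi(U_i)\|$. If $m\ge9$, then for every configuration of U-scores*

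$$\int\|M_O\|^2\,dO\le CG^2,\tag{6}$$

*where $dO$ is the Haar probability measure.*

*Proof:* The first assertion is known [10]. We rederive it to obtain the size of the coefficients. Let $P_k$ be the Jacobi polynomial with parameters $(\nu,\nu')$. Then $P_k(1)\asymp k^\nu$, and its squared weighted norm is of order $1/k$ [12]. Rodrigues' formula and $k$ integrations by parts give, for $\nu+\gamma>-1$,

$$\int_0^1s^\gamma P_k(1-2s)\,s^\nu(1-s)^{\nu'}ds=\frac{(-\gamma)_k}{k!}B(\nu+\gamma+1,k+\nu'+1),\tag{7}$$

where $(\cdot)_k$ is the rising factorial.

Take $s=1-(u^Tv)^2$, $\nu=(m-3)/2$, $\nu'=-1/2$ and $\gamma=1/2$. By (7) and the Funk–Hecke formula [13], the kernel has the positive eigenvalue

$$\gamma_k\asymp k^{-3/2}\,k^{-\nu-3/2}\,k^{-\nu}=k^{-m}$$

on the spherical harmonics of degree $2k$, $k\ge1$. Its other eigenvalues are zero. Let $(Y_{kj})_j$ be an orthonormal basis of these harmonics, which has $d_k\asymp k^{m-2}$ elements. Since $\sum_k\gamma_kd_k<\infty$, we may take $\Phi=(\sqrt{\gamma_k}\,Y_{kj})_{k,j}$. Then

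$$G^2=\sum_{k\ge1}\gamma_kZ_k,\qquad Z_k=\sum_j\Big(\sum_iY_{kj}(U_i)\Big)^2.$$

Each entry of $M_O$ has the form $\sum_i\phi(OU_i)$, where $\phi(u)=h(u')/s$, $h$ is a harmonic quadratic form, and now $s=\|u''\|^2$. Under the uniform law, $s$ has density proportional to $s^{3/2}(1-s)^{a/2-1}$.

Take $(\nu,\nu')=(3/2,a/2+1)$. Multiply any polynomial of degree less than $2k+2$ by $h(u')$, and average over the directions of $u'$ and $u''$. The result is $(1-s)^2$ times a polynomial in $s$ of degree less than $k$. So $h(u')P_k(1-2s)$ is orthogonal to all polynomials of lower degree, and is a spherical harmonic of degree $2k+2$.

Expand $1/s$ in the $P_k$, using (7) with $\gamma=-1$. The component $\phi_k$ of $\phi$ of degree $2k$ then satisfies $\|\phi_k\|_{L^2}^2\le Ck^{-3}/k^{-1}=Ck^{-2}$. Schur orthogonality yields

$$\int\Big(\sum_i\phi(OU_i)\Big)^2dO=\sum_{k\ge1}\frac{\|\phi_k\|_{L^2}^2}{d_k}Z_k\le C\sum_{k\ge1}\gamma_kZ_k.$$

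The series may be integrated termwise because each $OU_i$ is uniform and $\phi\in L^2$. Summing over the entries gives (6). ■

## III. Correlation detection

The null hypothesis is $\mathcal H_0:R=I$, with arbitrary means and variances. Fix $\alpha\in(0,1/2]$ and put

$$L=\log(1/\alpha),\qquad t=\sqrt{pL}.$$

### A. The Bingham–Giné test

Let $s_\alpha$ be the smallest number with $\mathbb P(\|S\|>s_\alpha\mid\mathcal H_0)\le\alpha/2$. It depends only on $n$, $p$ and $\alpha$. The test is

$$\begin{cases}G\le3t\ \text{ and }\ \|S\|\le s_\alpha&:\ \mathcal H_0\\ \text{otherwise}&:\ \mathcal H_1.\end{cases}\tag{8}$$

**Proposition 2.** *The test (8) has $\mathbb P_{\rm I}\le\alpha$, and $s_\alpha\le3t$. If $L\to\infty$ and $L/p\to0$, then*

$$s_\alpha\le\frac{(2+o(1))\,t}{\sqrt{m(m+2)}}.\tag{9}$$

*Proof:* Under $\mathcal H_0$, Proposition 1 gives $\mathbb EG\le\sqrt p$. Changing one U-score changes $G$ by at most $\sqrt2$. The bounded differences inequality [14] gives $\mathbb P(G>\sqrt p+x)\le e^{-x^2/p}$. With $x=\sqrt2\,t$, this shows $\mathbb P(G>3t)\le\alpha^2\le\alpha/2$. The same argument applies to $\|S\|$.

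For $0<\eta<1$, take a finite $\eta$-net of the symmetric traceless matrices of unit norm. Bernstein's inequality and (3) give

$$\mathbb P(\|S\|>x)\le C_\eta\exp\Big(-\frac{(1-\eta)^2x^2}{4p/(m(m+2))+2x/3}\Big).$$

Since $t=o(p)$ and $\eta$ is arbitrary, (9) follows. ■

**Proposition 3.** *For all $p$, $\alpha$ and $R\ne I$, the test (8) satisfies*

$$\mathbb P_{\rm II}\le C\Big(\frac L{p\,\rho(R)^2}\Big)^{e_n},\qquad e_n=\begin{cases}(n-1)/4,&n\ge10,\\1/1200,&3\le n\le9.\end{cases}\tag{10}$$

*Proof:* For $n\le9$, apply Lemma 10 with $s_\alpha\le3t$ and (2). Assume now that $n\ge10$.

If $G\le3t$, then (6) shows that $\|M_O\|\le Ct$ on a set of Haar measure at least $3/4$. Thus, for any set $\mathcal O$ of measure at least $3/4$,

$$\mathbf 1\{G\le3t\}\le2\int_{\mathcal O}\mathbf 1\{\|M_O\|\le Ct\}\,dO.\tag{11}$$

By rotational invariance it suffices to study

$$M_I=(X'WX'^T)^\circ,\qquad W={\rm diag}(w_i),\quad w_i=\|X_i''\|^{-2}.$$

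The rows $X'$ are independent of $X''$, so Lemma 7 applies conditionally on $X''$. We use the quantities $E_j$ defined before that lemma. By the Cauchy–Binet formula,

$$E_j(W^{1/2}RW^{1/2})=\sum_{|I|=|J|=j}w_Iw_J\det(R_{IJ})^2,\qquad w_I=\prod_{i\in I}w_i.$$

All moments of $1/w_i$ are bounded. Jensen's inequality therefore gives, for $b>0$,

$$\mathbb E\,E_j(W^{1/2}RW^{1/2})^{-b}\le C_{j,b}\,E_j(R)^{-b}.\tag{12}$$

Let $\lambda$ be the largest eigenvalue of $R$. Suppose first that $\lambda\le\|R\|/2$. Then $E_3(R)\ge c\|R\|^6$ by (20). Combining (11), (12) and the second bound of Lemma 7 gives

$$\mathbb P_{\rm II}\le C(t/\|R\|)^{(m+1)/2}.\tag{13}$$

Since $\mathbb P_{\rm II}\le1$, this and (2) imply (10).

Suppose next that $\lambda>\|R\|/2$. Let $u$ be a corresponding unit eigenvector, $v=\sqrt\lambda\,u$, and $R_*=R-vv^T$. Write

$$X_i=v_ig+Y_i,\tag{14}$$

where $g\sim\mathcal N(0,I_m)$ is independent of $Y$, whose rows are independent $\mathcal N(0,R_*)$ vectors.

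Given $g$ and $X''$, the matrix $X'W^{1/2}$ has mean $g'z^T$ and row covariance $K$, where $z=W^{1/2}v$ and $K=W^{1/2}R_*W^{1/2}$. The vector $W^{-1/2}u$ lies in $\ker K$, and its inner product with $z$ is $\sqrt\lambda$. The projection $z_0$ of $z$ on $\ker K$ thus satisfies

$$\|z_0\|^2\ge\lambda/\omega,\qquad\omega=\sum_iu_i^2\|X_i''\|^2.$$

By Jensen's inequality, $\mathbb E[\omega^b\mid g]\le C_b(1+\|g\|^2)^b$ for $b\ge1$.

In (11) choose $\mathcal O=\{O:\|(Og)'\|\ge c\|g\|\}$, with $c$ small enough that its measure is at least $3/4$. Put $\varepsilon=t/\lambda$. The third bound of Lemma 7, applied with $Og$ in place of $g$, yields

$$\mathbb P(G\le3t\mid g)\le C\big(\varepsilon(1+\|g\|^{-2})\big)^{m/2+1/4}.$$

Integrating over $g$ gives, for every $D\ge1$,

$$\mathbb P(G\le3t,\ \|g\|^2>D\varepsilon)\le C\varepsilon^{m/2}(\varepsilon^{1/4}+D^{-1/4}).\tag{15}$$

Also $\mathbb P(\|g\|^2\le\varepsilon)\le C\varepsilon^{m/2}$. Hence $\mathbb P_{\rm II}\le C\varepsilon^{m/2}$, the case $\varepsilon>1$ being trivial. As $\varepsilon\le2t/\|R\|$, (10) follows. ■

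**Proposition 4.** *Fix $n\ge10$ and $\rho_0<1$. Let $\alpha$ and $\rho$ vary with $p$ so that*

$$0<\rho\le\rho_0,\qquad L\to\infty,\qquad L/(p\rho^2)\to0.\tag{16}$$

*Then the test (8) has $\mathbb P_{\rm II}\le(1+o(1))\beta^*$, uniformly over all $R$ with $\rho(R)\ge\rho$ and $\max_{i\ne j}|R_{ij}|\le\rho_0$.*

*Proof:* Constants may here depend on $\rho_0$. Take any sequence of such matrices, and keep the notation of the previous proof. Note that $\beta^*\asymp(t/(p\rho))^{m/2}$ and $t=o(p\rho)$.

When $\lambda\le\|R\|/2$, (13) gives $\mathbb P_{\rm II}=o(\beta^*)$. Otherwise $\varepsilon^{m/2}\le C\beta^*$ and $\varepsilon\to0$. By (15), it then suffices to show, for each fixed $D$, that

$$\mathbb P(\text{accept }\mathcal H_0,\ \|g\|^2\le D\varepsilon)\le(1+o(1))\beta^*.\tag{17}$$

Passing to a subsequence, assume that $\|R_*\|/t$ either tends to infinity or stays bounded.

In the first case, use (11) and the first bound of Lemma 7. The argument for (12) applies to $R_*$ conditionally on $g$, for $\|g\|\le1$. It gives $\mathbb P(G\le3t\mid g)\le C(t/\|R_*\|)^{1/2}\to0$. The left side of (17) is therefore $o(\varepsilon^{m/2})$.

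In the second case, $\lambda^2=\|R\|^2-\|R_*\|^2\ge(1-o(1))p^2\rho^2$. Put $s_i^2=1-v_i^2$. Since $|R_{ij}|\ge|v_iv_j|-s_is_j$, at most one index has $s_i^2<(1-\rho_0)/2$. Discard that index, which changes $S$ by at most $1=o(t)$.

For the other indices put $N_i=Y_i/s_i$ and $\theta_i=v_ig/s_i$, so that $f(U_i)=f(N_i+\theta_i)$. The correlation matrix $\varrho$ of the $N_i$ has $\|\varrho\|=O(t)$. On $\|g\|^2\le D\varepsilon$ we have $\max_i\|\theta_i\|\to0$ and $\sum_i\|\theta_i\|^2=O(t)$. Apply Lemma 8 and complete the square in $g$ to obtain

$$S=\frac\Lambda{m+2}\,q(g+\zeta)-\Xi+o(t),\qquad\Lambda=\sum_i\frac{v_i^2}{1-v_i^2}.$$

Here $\zeta=\Lambda^{-1}\sum_i(v_i/s_i)N_i$ and the symmetric traceless matrix $\Xi$ depend only on $Y$. The remainder is $o(t)$ in conditional $L^2$ norm, uniformly in these $g$.

By Chebyshev's inequality, the remainder can be absorbed by increasing $s_\alpha$ by $o(t)$, at a cost $o(\varepsilon^{m/2})$ in (17). Now condition on $Y$, and bound the density of $g$ by $(2\pi)^{-m/2}$. Lemma 9 and (9) bound the left side of (17) by

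$$\frac{(r^2/2)^{m/2}}{\Gamma(m/2+1)}+o(\beta^*),\qquad r^2=(2+o(1))\sqrt{\frac{m+2}{m-1}}\,\frac t\Lambda.$$

Finally, convexity of $x/(1-x)$ gives

$$\Lambda\ge\frac{\lambda-1}{1-(\lambda-1)/p}\ge(1-o(1))\frac{p\rho}{1-\rho}.$$

Substitution yields (17). ■

### B. The converse

The next bound applies to every test of the raw data. It combines the random-sign alternatives of [3] with conditioning on the common factor, as in [7].

**Proposition 5.** *Let $n\ge3$ and $0<\rho<1$. Consider any test with $\mathbb P_{\rm I}\le\alpha$ for all means and variances. Let $\beta$ be the supremum of its Type II error probability over all means, all variances, and the matrices $R_\xi=(1-\rho)I+\rho\,\xi\xi^T$, $\xi\in\{\pm1\}^p$. Then*

$$\beta\ge c\min\Big\{1,\frac{(1-\rho)^2L}{p\rho^2}\Big\}^{(n-1)/4}.\tag{18}$$

*Under (16), $\beta\ge(1-o(1))\beta^*$.*

*Proof:* We first reduce to tests of the U-scores. With $\sigma_i^2=\Sigma_{ii}$, the $i$-th data column is equivalent to

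$$(\mu_i+\sigma_i\zeta_i,\ \log\sigma_i+\log\|X_i\|,\ U_i),$$

where the first entry is the sample mean and the law of $(\zeta,X)$ depends only on $R$. Give the $\log\sigma_i$ and the $\mu_i$ independent uniform priors on $[-k,k]$ and $[-k',k']$. Let $k'\to\infty$ and then $k\to\infty$. For each of the finitely many $R$ considered, the joint law of these triples is within $o(1)$, in total variation, of that of $(\mu_i,\log\sigma_i,U_i)_i$. Randomized tests of the U-scores thus have errors at most $\alpha+o(1)$ and $\beta+o(1)$. Scaling the rejection probability by $1-o(1)$ restores the level, so it suffices to treat such tests.

Draw $\xi$ uniformly, and write $X_i=\sqrt\rho\,\xi_ig+\sqrt{1-\rho}\,N_i$ with independent standard Gaussian vectors $g,N_1,\dots,N_p$. Given $g$, the U-scores are independent with density $\pi_\theta$, where $\theta=\sqrt{\rho/(1-\rho)}\,g$.

By Jensen's inequality in (4), $\int\pi_\theta^2\le\cosh\|\theta\|^2\le e^{\|\theta\|^4/2}$. If $\|\theta\|^4\le L/p$, the Cauchy–Schwarz inequality bounds the conditional power by $(\alpha e^{L/2})^{1/2}\le2^{-1/4}$. Hence

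$$\beta\ge(1-2^{-1/4})\,\mathbb P\Big(\chi_m^2\le\frac{1-\rho}\rho\sqrt{L/p}\Big),$$

which gives (18).

Now assume (16), fix $\eta\in(0,1)$, and consider the event

$$\|\theta\|^4\le(1-\eta)\frac{4(m+2)L}{(m-1)p}.\tag{19}$$

On it, by (3) and (4), the log-likelihood ratio $\sum_i\log\pi_\theta(U_i)$ has conditional variance $O(L)$ and conditional mean

$$\frac{(m-1)p\|\theta\|^4}{4(m+2)}(1+o(1))\le(1-\eta+o(1))L.$$

It therefore exceeds $(1-\eta/2)L$ with probability $o(1)$. The conditional power is at most $\alpha e^{(1-\eta/2)L}+o(1)=o(1)$, uniformly on (19).

As $x\to0$, $\mathbb P(\chi^2_m\le x)\sim(x/2)^{m/2}/\Gamma(m/2+1)$. So (19) has probability $(1+o(1))(1-\eta)^{m/4}\beta^*$. Let $\eta\to0$. ■

Each $R_\xi$ has $\rho(R_\xi)=\max_{i\ne j}|(R_\xi)_{ij}|=\rho$. Propositions 2–5 therefore give the main result.

**Proposition 6.** *Fix $n$ and $\rho_0<1$, and consider testing $R=I$ against $\rho(R)\ge\rho$, with unknown means and variances.*

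1. *For $n\ge3$, both worst-case error probabilities can tend to zero as $p\to\infty$ if and only if $p\rho^2\to\infty$.*
2. *For $n\ge10$, all $p\ge2$, $\alpha\le1/2$ and $\rho\le\rho_0$, the minimax Type II error probability at level $\alpha$ is within constant factors of $\min\{1,L/(p\rho^2)\}^{(n-1)/4}$. The factors depend only on $n$ and $\rho_0$.*
3. *For $n\ge10$, under (16), and with the alternatives restricted to $\max_{i\ne j}|R_{ij}|\le\rho_0$, the minimax Type II error probability is $(1+o(1))\beta^*$.*

*The test (8) attains all three, with $L=\sqrt{p\rho^2}$ in the first.*

## IV. Comparison with the squared distance test

The test of [1] rejects when $|T-2|>\tau$, where $T$ is the average of $\|U_i-U_j\|^2$ over pairs. Expanding the squares gives

$$\frac{(p-1)(2-T)}2=\frac1p\Big\|\sum_iU_i\Big\|^2-1.$$

Under $\mathcal H_0$, the right side converges in law to $\chi_m^2/m-1$. Take the admissible threshold $\tau=x/(p-1)$, $x\ge2$. The bound $\mathbb P_{\rm I}\le2e^{-p(p-1)\tau^2/4}$ stated in [1, Prop. 5] would imply

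$$\mathbb P\big(\chi^2_m>m(1+x/2)\big)\le2e^{-x^2/4},$$

which is false for large $x$.

The same limit shows that $\mathbb P_{\rm I}\to0$ requires $p\tau\to\infty$. Under the random-sign alternatives of Proposition 5, however, $\mathbb E\|\sum_iU_i\|^2=p$. At any vanishing level, the worst-case Type II error probability of the squared distance test therefore tends to one, even for fixed $\rho$.

For comparison, with fixed $\rho\in(0,1)$, $n\ge10$ and $\alpha=1/p$, the test (8) has worst-case Type II error probability of order $(\log p/p)^{(n-1)/4}$. By (18), no test has a positive worst-case Type II error exponent. This includes the entropy test of [1].

## V. Conclusion

Three samples suffice to detect arbitrary correlation whose root mean square is large compared with $p^{-1/2}$. From ten samples on, the optimal trade-off between the two errors is polynomial and is given by (1). It is governed by the event that a single common factor barely varies across the samples.

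For $3\le n\le9$ the exponent in (10) does not match (18), and the optimal exponent is not determined here. The exact constant is proved only for correlations bounded away from $\pm1$. The guarantees for (8) persist if the centered data matrix is multiplied by one positive random scalar, since the U-scores do not change. Independent non-Gaussian elliptical rows, which [1] allows, are not covered.

## Appendix

Let $K$ be positive semidefinite with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $E_j(K)$ be the $j$-th elementary symmetric polynomial in the $\mu_k^2$, and put $\sigma^2=\sum_{k\ge3}\mu_k^2$. Summing over ordered triples of distinct indices gives

$$\sigma^6\le6E_3(K)\le E_1(K)^3.\tag{20}$$

**Lemma 7.** *Let $a=m-5\ge4$. Let $Z=gz^T+Y$, where $g\in\mathbb R^a$ and $z\in\mathbb R^p$ are fixed and $Y$ has $a$ independent $\mathcal N(0,K)$ rows. Let $z_0$ be the projection of $z$ on $\ker K$. For every $t>0$, $\mathbb P(\|(ZZ^T)^\circ\|\le t)$ is at most $C$ times each of*

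$$\Big(\frac{t^2}{E_1(K)}\Big)^{1/4},\qquad\Big(\frac{t^6}{E_3(K)}\Big)^{(m+1)/12},\qquad\Big(\frac t{\|g\|^2\|z_0\|^2}\Big)^{m/2+1/4}.$$

*Proof:* We use characteristic functions, following Esseen [15]. Put $Q=(ZZ^T)^\circ$. Let $\Theta$ be an independent standard Gaussian element of the symmetric traceless $a\times a$ matrices, with eigenvalues ordered so that $|\theta_1|\le\dots\le|\theta_a|$.

In the eigenbasis of $\Theta$, the rows of $Z$ remain independent with covariance $K$. A nonzero mean can only decrease the modulus of the characteristic function of a squared Gaussian. Hence

$$\mathbb P(\|Q\|\le t)\le\sqrt e\,\mathbb Ee^{-\|Q\|^2/2t^2}=\sqrt e\,\mathbb Ee^{i\langle\Theta,Q\rangle/t}\le\sqrt e\,\mathbb E\prod_{j,k}\Big(1+\frac{4\theta_j^2\mu_k^2}{t^2}\Big)^{-1/4}.$$

For $x\ge0$ we have $\prod_k(1+x\mu_k^2)\ge x^lE_l(K)$. Keeping only $j=a$, with $l=1$, proves the first bound, because $\mathbb E|\theta_a|^{-1/2}<\infty$.

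For the second bound, use $l=1$ for $j=1$ and $l=3$ for the other $j$. By (20), the result is at most

$$C\Big(\frac{t^6}{E_3(K)}\Big)^{(3a-2)/12}\,\mathbb E\Big[|\theta_1|^{-1/2}\prod_{j\ge2}|\theta_j|^{-3/2}\Big].$$

On the hyperplane $\sum_j\theta_j=0$, the eigenvalue density is proportional to

$$e^{-\|\theta\|^2/2}\prod_{i<j}|\theta_i-\theta_j|\le Ce^{-\|\theta\|^2/2}\prod_j|\theta_j|^{j-1}.$$

The only singular factor left in the integrand is $|\theta_1\theta_2|^{-1/2}$. It is locally integrable, since $\theta_1$ and $\theta_2$ are linearly independent coordinates on the hyperplane. As $3a-2\ge m+1$ and probabilities are at most one, the second bound follows.

For the third bound, let $P$ project on the eigenvectors of $K$ belonging to those of $\mu_1,\mu_2$ that are nonzero. Put $y=(I-P)z$ and $h=\|g\|^2\|y\|^2\ge\|g\|^2\|z_0\|^2$. We may assume $t\le h/4$. Write $Q=F^\circ+V$, where

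$$F=ZPZ^T+\|y\|^2gg^T,\qquad V=\big(g(Yy)^T+(Yy)g^T+Y(I-P)Y^T\big)^\circ.$$

The matrix $F$ is positive semidefinite, has rank at most $3<a$, and has an eigenvalue at least $h$. Thus $\|F^\circ\|\ge h/\sqrt2$, and $\|Q\|\le t$ forces $\|V\|\ge h/4$.

The entries of $V$ are centered Gaussian polynomials of degree at most two, and $\mathbb E\|V\|^2\le C(h\sigma+\sigma^2)$. By hypercontractivity [11], their $L^{2N}$ norms are at most $2N-1$ times their $L^2$ norms. Markov's inequality and the second bound now give, for every integer $N\ge1$,

$$\mathbb P(\|Q\|\le t)\le C_N\min\{(\sigma/h)^N,(t/\sigma)^b\},\qquad b=(m+1)/2.$$

The geometric mean of the two terms, with weights $b/(N+b)$ and $N/(N+b)$, is $(t/h)^{bN/(N+b)}$. Choose $N$ so that this exponent is at least $b-1/4$. ■

**Lemma 8.** *Let $N_i$ and $\varrho$ be as in (5), and put $\tilde f=f-q/(m+2)$. For fixed vectors $\theta_i$ with $\|\theta_i\|\le\delta\le1$,*

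$$\Big\|\sum_i\big(\tilde f(N_i+\theta_i)-\tilde f(N_i)\big)\Big\|_{L^2}\le\eta(\delta)\Big(\|\varrho\|+\sum_i\|\theta_i\|^2\Big),$$

*where $\eta$ depends only on $m$, and $\eta(\delta)\to0$ as $\delta\to0$.*

*Proof:* The function $F(\theta)=\mathbb E\tilde f(N+\theta)$ is smooth. Since $f$ is even, (3) and (4) give $\mathbb Ef(N+\theta)=q(\theta)/(m+2)+O(\|\theta\|^4)$. Also $\mathbb Eq(N+\theta)=q(\theta)$. Hence $F(\theta)=O(\|\theta\|^4)$ and $\nabla F(\theta)=O(\|\theta\|^3)$.

The $i$-th summand has mean $F(\theta_i)$ and first Hermite coefficient $\nabla F(\theta_i)$. By dominated convergence, its $L^2$ norm is at most some $\eta_1(\delta)\to0$. Put $A=\sum_i\|\theta_i\|^2$. Applying (5) entrywise bounds the left side by

$$C\big(\delta^2A+\delta^2\sqrt{\|\varrho\|A}+\eta_1(\delta)\|\varrho\|\big).\qquad■$$

**Lemma 9.** *For every symmetric traceless $\Xi$ and $r>0$, the set*

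$$\mathcal E=\Big\{x\in\mathbb R^m:\|q(x)-\Xi\|\le r^2\sqrt{(m-1)/m}\Big\}$$

*has volume at most that of a ball of radius $r$.*

*Proof:* By scaling take $r=1$, and assume that the volume is positive. The set $\mathcal E$ is compact and symmetric. Let $\{x:x^TQ^{-1}x\le1\}$ be its enclosing ellipsoid of least volume. By John's theorem [16], some probability measure on the contact points, which belong to $\mathcal E$, has $\mathbb E\,xx^T=Q/m$. Using (3) and $\mathbb E\|x\|^4\ge({\rm tr}\,Q/m)^2$,

$$\frac{m-1}m\ge\mathbb E\|q(x)-\Xi\|^2\ge\mathbb E\|q(x)\|^2-\|\mathbb Eq(x)\|^2\ge\frac{({\rm tr}\,Q)^2-{\rm tr}\,Q^2}{m^2}.$$

So the products of two eigenvalues of $Q$ with distinct indices have average at most one. The arithmetic-geometric mean inequality gives $\det Q\le1$. ■

**Lemma 10.** *For $m\ge2$, every $R$ and every $\varepsilon>0$,*

$$\mathbb P(\|S\|\le\varepsilon\|R\|)\le C\varepsilon^{1/600}.$$

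*Proof:* We construct a perturbation of $X$ that barely changes its law but, with high probability, increases $S_{11}$. Put $\kappa=\varepsilon^{1/3}$, which may be assumed small.

*The perturbation.* Let $\tau=\kappa\|R\|$, $h(x)=\min(1,x/\tau)$, $R_1=Rh(R)$ and $R_2=R-R_1$. Then

$$\Lambda:={\rm tr}\,R_1\ge\|R\|,\qquad0\preceq R_2\preceq\tau I,\qquad\|R_2\|\le\|R\|,\qquad\|h(R)\|\le1/\kappa.$$

Write $X=A+Y$, where $A$ and $Y$ are independent Gaussian matrices with row covariances $R_1$ and $R_2$. Put $a_i^2=(R_1)_{ii}$ and $b_i^2=1-a_i^2$. For $s\in[0,1]$, let $A(s)$ be $A$ with its first row multiplied by $1+s$. Define

$$\psi(x)=x_1^2/\|x\|^2-1/m,\qquad J(s)=\sum_i\psi(A_i(s)+Y_i),$$

so that $J(0)=S_{11}$.

In the eigenbasis of $R$, the perturbation multiplies each variance $\lambda_k$ of the first row by $1+(2s+s^2)h(\lambda_k)$. The Kullback–Leibler divergence is thus at most $Cs^2/\kappa^2$. By Pinsker's inequality, the laws of $J(s)$ and $J(0)$ are within $Cs/\kappa$ in total variation.

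Fix $0\le s<s'\le1$ with $d=s'-s\ge\kappa^2$, and write $J(s')-J(s)=\sum_i\Delta_i$.

*The conditional mean.* Let $\Psi(\theta)=\mathbb E\psi(\theta+N)$, and let $x_\perp$ denote $x$ without its first coordinate. Use the identity $1-x_1^2/\|x\|^2=\int_0^\infty\|x_\perp\|^2e^{-y\|x\|^2}dy$. With $z=y/(1+2y)$, Gaussian integration gives

$$\theta_1\partial_1\Psi(\theta)=2\theta_1^2\int_0^\infty\frac{ze^{-z\|\theta\|^2}}{(1+2y)^{m/2}}\Big(\frac{m-1}{1+2y}+\frac{\|\theta_\perp\|^2}{(1+2y)^2}\Big)dy\ge c\,\frac{\theta_1^2(1+\|\theta_\perp\|^2)}{(1+\|\theta\|^2)^2}.$$

The inequality follows by restricting the integral to $y\le(1+\|\theta\|^2)^{-1}$. Write $A_i=a_i\xi_i$ with $\xi_i$ standard Gaussian, and integrate along $\theta=A_i(x)/b_i$, $s\le x\le s'$. This yields

$$\mathbb E[\Delta_i\mid A]\ge c\,d\,a_i^2V_i,\qquad V_i=\frac{\xi_{i1}^2\min(1,\|\xi_{i\perp}\|^2)}{(1+\|\xi_i\|^2)^2}.$$

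The case $b_i=0$ follows by continuity. Since $\mathbb EV_i^{-1/4}\le C$, Jensen's inequality gives $\mathbb E(\sum_ia_i^2V_i/\Lambda)^{-1/4}\le C$. So, outside an event of probability $C\kappa^{1/100}$,

$$\sum_i\mathbb E[\Delta_i\mid A]\ge c\,d\Lambda\kappa^{1/25}.\tag{21}$$

*The fluctuation.* We show that

$$\mathbb E\Big|\sum_i\big(\Delta_i-\mathbb E[\Delta_i\mid A]\big)\Big|\le Cd\Lambda\kappa^{1/20}.\tag{22}$$

Consider first the indices with $b_i\le\kappa^{1/10}$. They have $a_i^2\ge1/2$, so there are at most $2\Lambda$ of them. We have

$$\Delta_i=\int_s^{s'}A_{i1}\,\partial_1\psi(A_i(x)+Y_i)\,dx.$$

Let $\Delta_i^0$ be the same integral with $Y_i=0$, which is a function of $A$. By homogeneity,

$$|\partial_1\psi(x)-\partial_1\psi(y)|\le C\|x-y\|^{1/2}(\|x\|^{-3/2}+\|y\|^{-3/2}).$$

Since $\mathbb E\|N\|^{-15/8}<\infty$, Hölder's inequality gives $\mathbb E|\Delta_i-\Delta_i^0|\le Cd\,b_i^{1/2}$. These indices therefore contribute at most $Cd\Lambda\kappa^{1/20}$ to (22).

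For the remaining indices, condition on $A$ and apply (5), with $N_i=Y_i/b_i$ and $\varrho_{ij}=(R_2)_{ij}/(b_ib_j)$. As a function of $N_i$, $\Delta_i$ is the difference of two translates of $\psi$ at distance $\delta_i=d|A_{i1}|/b_i$. Its first Hermite coefficient has norm at most $C\delta_i$, because $\Psi$ has bounded Hessian. With $\nu=19/20$, its $L^2$ norm is at most $C\delta_i^\nu$, because

$$|\psi(x)-\psi(y)|\le C(\|x-y\|/\|x\|)^\nu,\qquad\sup_\theta\mathbb E\|\theta+N\|^{-2\nu}<\infty.$$

Put $w_i=(R_2^2)_{ii}$, so that $w_i\le\tau$ and $\sum_iw_i\le\Lambda^2$. Use $b_i>\kappa^{1/10}$ and $d^{2\nu}\le d^2\kappa^{-1/5}$. The expected conditional variance is then at most

$$Cd^2\Big(\kappa^{-2/5}\tau\Lambda+\kappa^{-4/5}\sum_ia_i^{2\nu}w_i\Big).$$

By Hölder's inequality, $\sum_ia_i^{2\nu}w_i\le(\tau\Lambda)^\nu\Lambda^{2(1-\nu)}\le\kappa^\nu\Lambda^2$. The expected conditional variance is thus at most $Cd^2\Lambda^2\kappa^{3/20}$, and (22) follows.

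*Conclusion.* By (21), (22) and Markov's inequality, outside an event of probability $C\kappa^{1/100}$,

$$J(s')-J(s)\ge c\,\kappa^{2+1/25}\|R\|>2\varepsilon\|R\|.$$

Let $k=\lceil\kappa^{-1/200}\rceil$ and $\mathcal A_j=\{|J(j\kappa^2)|\le\varepsilon\|R\|\}$ for $1\le j\le k$. Any two of these events intersect with probability at most $C\kappa^{1/100}$. Bonferroni's inequality gives $\sum_j\mathbb P(\mathcal A_j)\le1+Ck^2\kappa^{1/100}$. Together with the total variation bound, this yields

$$\mathbb P(|S_{11}|\le\varepsilon\|R\|)\le\frac1k+Ck\kappa^{1/100}+Ck\kappa\le C\kappa^{1/200}=C\varepsilon^{1/600}.\qquad■$$
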